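# On the degeneracy of the lower level at solutions of bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stein and Still showed that at the solution of a bilevel problem the lower level minimizer can be a degenerate vertex, and that small perturbations do not remove this. We determine in which dimensions worse degeneracies are stable. For $m\ge4$ lower level variables and any $k\geq 2$ we construct a $C^2$-open set of problems with a unique global solution at which $k$ active lower level gradients are parallel. The Mangasarian-Fromovitz condition (MFCQ) holds and the lower level minimizer is unique. Yet the constant rank condition fails, and for every multiplier the classical second order necessary condition fails and the Kuhn-Tucker reformulation is not stationary. Without (MFCQ), $k$ active gradients can vanish stably for $m\ge3$. Both bounds on $m$ are sharp. This follows from a genericity theorem for interior local solutions of problems on balls with polynomial data of sufficiently high degree.

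**Keywords:** Bilevel programming, genericity, constraint qualifications, second order conditions, Kuhn-Tucker approach.

**Mathematics Subject Classification:** 90C31, 90C30, 90C46

## 1 Introduction

This paper deals with bilevel problems in the optimistic formulation

$$\text{(BL)}:\quad \min_{x,y}\ F(x,y)\quad\text{s.t. } x\in\mathbb B^n,\ \ G(x,y)\ge0,\ \ y\text{ is a global solution of}$$

$$Q(x):\quad \min_y\ f(x,y)\quad\text{s.t. } y\in Y(x)=\{y\in\mathbb B^m\mid g(x,y)\ge0\}.$$

Here $\mathbb B^n,\mathbb B^m$ are closed unit balls, $G$ has $p\ge0$ components and $g$ has $q$ components. A problem is identified with its data $P=(F,G,f,g)$, which are $C^2$-functions on $Z=\mathbb B^n\times\mathbb B^m$. The balls replace the usual compactness assumptions. By a *local solution* we always mean one in the interior of $Z$.

The reduction approach to (BL) needs three properties of the lower level at a solution $(\bar x,\bar y)$: linear independence of the active gradients (LICQ), strict complementarity, and a second order sufficient condition. Stein and Still [15] asked whether these are generic. For generalized semi-infinite problems they conjectured a positive answer, and a symmetric version of this was proved in [10]. For (BL) their answer is negative. In linear problems with $p<n$, at a vertex solution the point $\bar y$ is a degenerate vertex of $Y(\bar x)$ [15, Theorem 2], and such examples survive nonlinear perturbations.

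A degenerate vertex is a mild defect. Its gradients can be in general position, so that the constant rank condition, which replaces (LICQ) in sensitivity analysis [14], still holds. We ask how far the negative result of [15] can be strengthened.

Much worse lower level problems exist. In the examples of Arutyunov [2] and Anitescu [1], (MFCQ) holds but no single multiplier satisfies the second order necessary condition. The difficulty is that the leader chooses $x$, and a generic objective $F$ may steer the solution away from such singularities. Jongen and Shikhman [12] observed this avoidance effect, described the generic situation for $n=1$, and pointed out obstacles for $n>1$ (see also [7, 8]). The Kuhn-Tucker reformulation is analyzed from a generic viewpoint in [6]. Jiang, He, Hong and Zhang [11] recently showed that each of the three properties can fail robustly at *some* $x$, while after a random perturbation it holds at almost every $x$. These results do not decide whether singularities as in [1, 2] can be stable *at the solution*.

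We show that they can, and that the number $m$ of lower level variables is decisive. If $n$ and $q$ are unrestricted, then:

- The second order condition with a single multiplier can fail stably at a solution if and only if $m\ge3$.
- Under (MFCQ), it can fail stably if and only if $m\ge4$. The same holds for the constant rank condition.

For $m\le3$ and under (MFCQ), the degenerate vertices of [15] turn out to be the only stable way in which (LICQ) fails.

Section 2 collects the regularity conditions. Section 3 contains the examples and Section 4 the genericity theorem which shows that they are sharp. Section 5 draws the consequences for the Kuhn-Tucker approach.

## 2 Regularity conditions for the lower level

Let $\bar z=(\bar x,\bar y)\in\operatorname{int}Z$ be feasible for (BL). We put

$$h_0(y)=f(\bar x,y)-f(\bar x,\bar y),\qquad h_i(y)=-g_i(\bar x,y)\ \ (1\le i\le q),\qquad \sigma=\max_{0\le i\le q}h_i ,$$

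and use the following notation.

| | |
|---|---|
| $I_0=\{i\ge0: h_i(\bar y)=0\}$ | active indices, including $0$ |
| $\Lambda=\{\lambda\in\mathbb R_+^{I_0}: \sum_i\lambda_iDh_i(\bar y)=0\}$ | cone of Fritz John multipliers |
| $\mathcal C=\{\xi: Dh_i(\bar y)\xi\le0,\ i\in I_0\}$ | critical cone |
| $\mathcal L_\lambda=\sum_i\lambda_ih_i$ | Lagrange function |
| $H_\lambda(\xi)=\frac12\xi^TD^2\mathcal L_\lambda(\bar y)\xi$ | its second order term |

By the Fritz John theorem, $\Lambda\ne\{0\}$. We consider four conditions.

**(MFCQ)** Some $\xi$ satisfies $D_yg_i(\bar z)\xi>0$ for all active constraints. Equivalently, $\lambda_0>0$ for all $\lambda\in\Lambda\setminus\{0\}$.

**(CRCQ)** For every set of constraints active at $\bar z$, the gradients $D_yg_i(z)$ have constant rank for $z$ near $\bar z$.

**(SOC)** There is one $\lambda\in\Lambda\setminus\{0\}$ with $H_\lambda(\xi)>0$ for all $\xi\in\mathcal C\setminus\{0\}$.

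**(SOC$_w$)** For each $\xi\in\mathcal C\setminus\{0\}$ there is some $\lambda\in\Lambda$ with $H_\lambda(\xi)>0$ (cf. [4]).

The following facts are standard.

**Lemma 1**

*(a) We have $\sigma\ge0$ on $\mathbb B^m$, and all solutions of $Q(\bar x)$ are zeros of $\sigma$. Conversely, let $\tilde h_0,\dots,\tilde h_q$ be functions whose maximum vanishes at $\tilde y\in\mathbb B^m$ and is positive elsewhere in $\mathbb B^m$. Then $\tilde y$ minimizes $\tilde h_0$ on $\mathbb B^m$ subject to $\tilde h_i\le0$, $i\ge1$.*

*(b) (SOC$_w$) holds if, for some $c>0$,*

$$\sigma(y)\ge c\|y-\bar y\|^2\quad\text{for all } y \text{ near }\bar y.\tag{1}$$

PROOF. Part (a) follows from the definitions. For (b), suppose that $\xi\in\mathcal C\setminus\{0\}$ satisfies $H_\lambda(\xi)\le0$ for all $\lambda\in\Lambda$. By Farkas' lemma there is $\zeta$ with $Dh_i(\bar y)\zeta+\frac12\xi^TD^2h_i(\bar y)\xi\le0$ for all $i\in I_0$. Then $\sigma(\bar y+t\xi+t^2\zeta)\le o(t^2)$ as $t\downarrow0$, contradicting (1). □

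We say that a property *occurs stably* in dimension $m$ if, for some $n,p,q$, there is a nonempty $C^2(Z)$-open set of problems each of which has a local solution with this property.

**Example 1.** Let leader and follower both minimize $y$, with lower level constraints $y\ge x$ and $y\ge-x$. The solution is the kink of the graph $y=|x|$, and the kink remains the solution after small perturbations. Thus (LICQ) fails stably for $m=1$. However, all four conditions above hold.

## 3 Stable degeneracy

**Theorem 1** *Let $k\ge2$, and let either*

*(A) $m\ge4$, $\ n=km+3k-3$, $\ q=4k+m-3$, or*

*(B) $m\ge3$, $\ n=km+4k-2$, $\ q=4k+m-2$.*

*There is a problem $P^0$ with quadratic data and $p=0$ such that the following holds for every $P$ in a $C^2(Z)$-neighborhood of $P^0$.*

*(a) $P$ has a unique global solution $\bar z=(\bar x,\bar y)$. It lies in $\operatorname{int}Z$, the point $\bar y$ is the unique solution of $Q(\bar x)$, and all $q$ constraints are active.*

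*(b) In case (A), the gradients $D_yg_1(\bar z),\dots,D_yg_k(\bar z)$ are positive multiples of $D_yf(\bar z)\neq0$, and (MFCQ) holds at all points of $Y(x)$ for all $x$ near $\bar x$. In case (B), these $k$ gradients vanish. In both cases (CRCQ) fails.*

*(c) There are $\xi_1,\dots,\xi_k\in\mathcal C$ such that every $\lambda\in\Lambda\setminus\{0\}$ satisfies $H_\lambda(\xi_j)<0$ for at least $k-1$ indices $j$. Moreover, $\lambda_i=0$ for all $i>k$.*

So all three assumptions of the reduction approach fail together, and at least $k$ multipliers are needed to verify (SOC$_w$).

In case (A) the follower minimizes a maximum of quadratic forms, as in [1, 2]. The new feature is a polyhedral cone which is only just covered by the sets where the forms are positive. Each form is solely responsible for a spanning set of directions, and it is barely positive on them. If its linear part tilts the wrong way in one of these directions, the follower finds a better point. This confines the feasible set of (BL) to a pointed cone with the singularity at its apex.

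**Lemma 2** *Let $r\ge3$ and $k\ge2$. There are quadratic forms $R_1,\dots,R_k$ on $\mathbb R^r$, a cone $K^0=\{u\mid a_j^0u\ge0,\ j=1,\dots,3k+r-2\}$ with $u_1>0$ on $K^0\setminus\{0\}$, and finite sets $V_1,\dots,V_k\subset K^0\cap\{u_1=1\}$ such that:*

*(a) $R_i=0$ on $V_i$, and $R_i<0$ on $V_j$ for $j\ne i$;*

*(b) $\max_iR_i\ge0$ on $K^0$;*

*(c) each $V_i$ spans $\mathbb R^r$, and no two of the vectors $\omega_i=\sum_{v\in V_i}v$ are parallel.*

PROOF. First let $r=3$. Put $v_s=(1,s,s^2)$ for $s=1,\dots,3k$, and $V_i=\{v_{3i-2},v_{3i-1},v_{3i}\}$. The $v_s$ generate a cone $K^0$ over a convex $3k$-gon. Every polynomial of degree at most four in $s$ is a quadratic form in $v_s$. So there are forms $R_i'$ with

$$R_i'(v_s)=(s-3i+1)^2\big(1-(s-3i+1)^2\big),$$

and they satisfy (a). The form $E(u)=u_1u_3-u_2^2$ satisfies

$$E\Big(\sum_s\alpha_sv_s\Big)=\sum_{s<s'}\alpha_s\alpha_{s'}(s-s')^2 .$$

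Let $u=\sum\alpha_sv_s$ with $\alpha\ge0$. Let $\alpha_{s^*}$ be the largest coefficient, let $v_{s^*}\in V_i$, and put $\alpha'=\sum_{s\ne s^*}\alpha_s\le3k\alpha_{s^*}$. Since $R_i'(v_{s^*})=0$, we have $R_i'(u)\ge-c\,\alpha_{s^*}\alpha'$ with a constant $c>0$ independent of $\alpha$ and $i$. Also $E(u)\ge\alpha_{s^*}\alpha'$. Hence the forms $R_i=R_i'+cE$ satisfy (a) and (b).

For general $r$, keep these forms and the $3k$ facet inequalities. Add the $r-2$ inequalities $u_4,\dots,u_r\ge0$ and $u_4+\dots+u_r\le u_1$. (For $r=3$ this is the redundant inequality $u_1\ge0$.) Replace each $v_s$ by all points $(v_s,w)$, where $w\in\mathbb R^{r-3}$ is zero or a coordinate unit vector. Then $V_i$ spans $\mathbb R^r$ by Vandermonde's determinant. The ratio of the second to the first coordinate of $\omega_i$ is $3i-1$. □

PROOF OF THEOREM 1.

*Step 1: The lower level.* Put $r=m-1$ in case (A) and $r=m$ in case (B). Take the objects of Lemma 2 and let $V=\bigcup_i V_i$. Choose $\kappa,L>0$, and then $\eta>0$, such that

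$$\sum_{v\in V_i}|bv|\ge\kappa\|b\|\quad\text{for all } i \text{ and all row vectors } b,\tag{2}$$

$$-LR_j(v)\ge\|v\|+2\quad (v\in V_i,\ j\ne i),\qquad 2\eta L\le1,\qquad 8\eta L|V|\le\kappa.\tag{3}$$

Put $\hat R_i(u)=R_i(u)+\eta u_1^2$, $\ a_ju=a_j^0u+\eta'u_1$ and $K=\{u\mid a_ju\ge0\text{ for all }j\}$. By compactness of the unit sphere, for small $\eta'>0$ we have

$$u_1>0\ \text{ and }\ \max_i\hat R_i(u)>0\quad\text{on }K\setminus\{0\},\qquad a_jv\ge\eta'\quad\text{for } v\in V.\tag{4}$$

In case (A) let $y=(u,t)\in\mathbb R^r\times\mathbb R$, and define the lower level of $P^0$ by

$$f=t,\qquad g_i=t-\hat R_i(u)+b_iu+c_i\ \ (i\le k),\qquad g_{k+j}=a_ju+c_{k+j}.$$

In case (B) let $y=u$ and $f=-u_1$, and omit $t$ from the $g_i$.

Since $K$ contains no line, some $r$ of the $a_j$ are linearly independent. We set the corresponding $c_{k+j}$ to zero. In case (A) we also set $c_1=0$. The variable $x$ consists of the remaining $c_i$ and all entries of $b_1,\dots,b_k$. Thus $q=4k+r-2$ and $n+m=q+kr$, as stated.

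For data $f,g$ near these and $i\le k$, define

$$B_i=D_ug_i-\rho_iD_uf,\qquad\text{where }\ \rho_i=D_tg_i/D_tf\ \text{ in case (A)},\quad\rho_i=0\ \text{ in case (B)}.$$

Note that $B_i=0$ means $D_yg_i=\rho_iD_yf$. Consider the $C^1$-mapping

$$\Psi=(g_1,\dots,g_q,B_1,\dots,B_k):Z\to\mathbb R^{n+m}.$$

It is $C^1$-close to the mapping $\Psi^0$ of the unperturbed data, and $\Psi^0(0)=0$. The matrix $D\Psi^0(0)$ is regular. Indeed, from $D\Psi^0(0)z$ one recovers $u$ through the $r$ selected constraints, then $t$ through $g_1$ in case (A), and then all $c_i$ and $b_i$. Hence there are a ball around $0$ and a constant $\kappa_1>0$ such that, for all sufficiently close data, $\Psi$ has a zero $\bar z$ in this ball and

$$\|\Psi(z)\|\ge\kappa_1\|z-\bar z\|\quad\text{on the ball}.\tag{5}$$

Moreover, $\Psi$ is a local diffeomorphism at $\bar z$, and $\bar z\to0$ as the data tend to the unperturbed ones.

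*Step 2: $\bar y$ is the unique solution of $Q(\bar x)$.* Suppose this fails for a sequence of data tending to the unperturbed ones. Then there are $y_\nu\in Y(\bar x_\nu)\setminus\{\bar y_\nu\}$ whose $f$-value is at most that of $\bar y_\nu$. By (4), in the unperturbed problem $0$ is the only point of $Y(0)$ with $f\le0$. So $y_\nu\to0$.

We may assume that $(y_\nu-\bar y_\nu)/\|y_\nu-\bar y_\nu\|$ converges. The constraints $g_{k+j}$ show that the $u$-part of the limit lies in $K$. In case (A), the functions $f$ and $g_1$ show that its $t$-part is zero. So $u\in K\setminus\{0\}$.

For $i\le k$, the function

$$\mathcal L_i=\rho_i(\bar z_\nu)h_0+h_i\tag{6}$$

vanishes at $\bar y_\nu$ together with its gradient, and $\mathcal L_i(y_\nu)\le0$. Its Hessian tends uniformly to that of $\hat R_i$. Taylor's formula gives $\hat R_i(u)\le0$ for all $i$, contradicting (4).

*Step 3: The feasible set lies in a pointed cone.* Define the linear form

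$$\Omega(g,B)=\sum_{i=1}^qg_i-\sum_{i=1}^kB_i\omega_i .$$

We claim that there are a ball $U$ around $0$ and $\kappa_2>0$ such that, for all sufficiently close data,

$$\Omega(\Psi(z))\ge\kappa_2\|\Psi(z)\|\quad\text{for all } z\in U \text{ feasible for (BL)}.\tag{7}$$

Let $z=(x,y)\in U$ be feasible and put $\beta=\max_i\|B_i(z)\|$. For $v\in V_i$ define a curve starting at $y$. In case (B) it is $y(s)=y+sv$. In case (A) it is $y(s)=(u+sv,t(s))$, where $t(s)$ is determined by $f(x,y(s))=f(x,y)$. If $U$ is small and the data are close, the curve is defined and stays in $\operatorname{int}\mathbb B^m$ for $0\le s\le L\beta$, and $t',t''$ are uniformly small.

For $j\le k$, the function $g_j(x,y(s))$ is nonnegative at $s=0$ and has derivative $B_jv$ there. For close data, its second derivative differs from $-2(R_j(v)+\eta)$ by at most $2\eta$. Hence

$$g_j(x,y(s))\ge sB_jv-s^2\big(R_j(v)+2\eta\big),\qquad j\le k.\tag{8}$$

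By (4), the other constraints increase strictly along the curve.

Suppose that $B_iv>2\eta L\beta$. Then $\beta>0$. At $s=L\beta$ the right side of (8) is positive for $j=i$. For $j\ne i$ it is at least $L\beta^2(-\|v\|-LR_j(v)-2\eta L)$, which is positive by (3). So all constraints are positive at $y(L\beta)$. In case (B) this point has a smaller $f$-value than $y$. In case (A) we obtain such a point by decreasing $t$ slightly. Either way $y$ does not solve $Q(x)$, a contradiction.

Thus $B_iv\le2\eta L\beta$, and therefore $-B_iv\ge|B_iv|-4\eta L\beta$, for all $i$ and $v\in V_i$. Summing and using (2) and (3), we find

$$-\sum_iB_i\omega_i\ge\kappa\beta-4\eta L|V|\beta\ge\kappa\beta/2 .$$

Since $g(z)\ge0$, this proves (7).

*Step 4: The upper level.* The objective of $P^0$ is the quadratic function

$$F^0=\Omega\circ\Psi^0+M\|z\|^2,$$

where $M>0$ is so large that $F^0\ge1$ on $Z\setminus U$. For $P$ near $P^0$, the function $F-\Omega\circ\Psi$ is $C^1$-close to $M\|z\|^2$. So there is a fixed ball $U'\subset U$ around $0$ on which (5) holds and on which this function has Lipschitz constant at most $\kappa_1\kappa_2/2$. By (7),

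$$F(z)-F(\bar z)\ge\tfrac12\kappa_1\kappa_2\|z-\bar z\|\quad\text{for feasible } z\in U'.$$

At feasible points of $U\setminus U'$ we have $F\ge F-\Omega\circ\Psi$. Hence on all feasible points outside $U'$, the function $F$ is bounded below by a positive constant independent of $P$. Since $F(\bar z)\to0$ as $P\to P^0$, part (a) follows.

*Step 5: Part (b).* The statements on the gradients express $B_i(\bar z)=0$. Arbitrarily near $\bar z$ there are points with $B_1=0\ne B_2$. At these points the rank of $D_yg_1,D_yg_2$ is larger than at $\bar z$, so (CRCQ) fails.

We verify (MFCQ) in case (A), even counting $1-\|y\|^2\ge0$ as a constraint. By compactness it suffices to treat $P^0$ and $x=0$. Let $v\in V$. At $y=0$ the direction $(v,1)$ works. At any other point $y=(u,t)\in Y(0)$ we have $t>0$ by (4). In the direction $-y$, an active $g_i$ with $i\le k$ has derivative $-t+2\hat R_i(u)=t>0$. The ball constraint also has positive derivative, and active linear constraints have derivative zero. So $-y+\varepsilon(v,0)$ works for small $\varepsilon>0$.

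*Step 6: Part (c).* Pick $v^j\in V_j$. Put $\xi_j=v^j$ in case (B). In case (A), let $\xi_j$ be the vector in the kernel of $D_yf(\bar z)$ with $u$-part $v^j$. Then $\xi_j\in\mathcal C$. We have $Dh_i(\bar y)\xi_j<0$ for $i>k$, and in case (B) also for $i=0$. The corresponding entries of every $\lambda\in\Lambda$ must vanish. Hence $\mathcal L_\lambda=\sum_{i=1}^k\lambda_i\mathcal L_i$, with $\mathcal L_i$ as in (6).

For $i\ne j$, (3) gives $R_i(v^j)\le-3/L\le-6\eta$. So for $P$ near $P^0$,

$$H_\lambda(\xi_j)\le\sum_{i=1}^k\lambda_i\big(R_i(v^j)+2\eta\big)\le2\eta\lambda_j-4\eta\sum_{1\le i\le k,\ i\ne j}\lambda_i .$$

If $\lambda\ne0$, then $(\lambda_1,\dots,\lambda_k)\ne0$, and the right side is nonnegative for at most one $j$. □

**Remark.** The number of upper level variables in case (A) is asymptotically optimal as $k,m\to\infty$. For $k$ constraints to be active with gradients parallel to $D_yf\ne0$, the point $(x,y)$ must satisfy $km$ equations. Their values can be varied independently by adding affine functions to the $g_i$. By Sard's theorem, such a point can exist stably only if $n\ge(k-1)m$.

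## 4 Generic behavior

Let $\mathcal P_d$ be the space of problems whose data are polynomials of degree at most $d$, for fixed $n,m,p,q$. As in [15], a subset of $\mathcal P_d$ is *generic* if it is open and its complement has measure zero.

**Theorem 2** *Let $d\ge2n+2$. There is a generic subset of $\mathcal P_d$ such that the following holds at every local solution $(\bar x,\bar y)$ of every problem in it.*

*(a) The growth condition (1) holds, and hence (SOC$_w$).*

*(b) (SOC) holds if $m\le2$, or if $m=3$ and (MFCQ) holds, or if $f(\bar x,\cdot)$ and all $-g_i(\bar x,\cdot)$ are convex.*

*(c) If (SOC) holds, then $\mathcal C=\{0\}$ or $\Lambda$ is a ray. If both (SOC) and (MFCQ) hold, then any $m$ or fewer of the active gradients $D_yg_i(\bar x,\bar y)$ are linearly independent.*

Uniqueness of the lower level solution is not assumed. Together with Theorem 1 we obtain the thresholds announced in the introduction.

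**Corollary 1**

*(a) Failure of (SOC) occurs stably if and only if $m\ge3$.*

*(b) Failure of (SOC) at a solution satisfying (MFCQ) occurs stably if and only if $m\ge4$. The same is true for failure of (CRCQ), and for failure of (LICQ) with at most $m$ linearly dependent active gradients.*

*(c) Failure of (SOC$_w$) never occurs stably.*

PROOF. The examples are those of Theorem 1. Polynomials are dense in $C^2(Z)$, so a nonempty open set of problems meets the generic subset of $\mathcal P_d$ for large $d$. Now apply Theorem 2. The last conclusion of Theorem 2(c) implies (CRCQ), since every family of active gradients then has maximal rank. □

For the proof of Theorem 2 we use the following facts from [5].

> Sets defined by first order formulas in polynomial inequalities are semialgebraic, and semialgebraic set-valued mappings have semialgebraic selections. Finitely many semialgebraic mappings on a nonempty smooth semialgebraic manifold are smooth and of constant rank on some nonempty open semialgebraic subset. The closure of a semialgebraic set with empty interior has measure zero.

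All exceptional sets of problems below are semialgebraic. So it suffices to show that they have empty interior. *Adding a polynomial $\delta(y)$ to $h_i$* means replacing $f$ by $f+\delta$ if $i=0$, and $g_i$ by $g_i-\delta$ otherwise.

**Lemma 3** *For generic $P\in\mathcal P_d$ and every feasible $(\bar x,\bar y)$, the function $\sigma$ has at most $n+1$ zeros in $\mathbb B^m$.*

PROOF. Otherwise, on an open set of problems, there are smooth selections $x(P)$, $\alpha(P)$ and distinct points $y_1(P),\dots,y_{n+2}(P)$ with the following property. With $h_0=f(x,\cdot)-\alpha$ and $h_i=-g_i(x,\cdot)$, the function $\max_ih_i$ is nonnegative on $\mathbb B^m$ and vanishes at all $y_j$. We may assume that the sets $J_j=\{i\mid h_i(y_j)=0\}$ are constant. We may also assume that each $y_j$ lies always in the open ball or always on the sphere.

Fix $P$. Since $y_j$ minimizes $\max_ih_i$, the derivative at $y_j$ of some convex combination of the $h_i$, $i\in J_j$, vanishes on the tangent space of the open ball or the sphere, respectively. Add $\varepsilon\delta$ to all $h_i$, differentiate the identities $h_i(y_j)=0$ at $\varepsilon=0$, and form this combination. The derivative of $y_j$ drops out, and we get

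$$\delta(y_j)+w_j^T(\dot x,\dot\alpha)=0,\qquad j=1,\dots,n+2,$$

with vectors $w_j\in\mathbb R^{n+1}$ independent of $\delta$. So the vectors $(\delta(y_j))_j$ lie in a proper subspace of $\mathbb R^{n+2}$. But polynomials of degree at most $n+1$ take arbitrary values at $n+2$ distinct points. □

Write $\theta=(G,f,g)$, and let $\Theta$ be the space of such triples of degree at most $d$. Consider the semialgebraic set

$$\mathcal M=\{(\theta,z)\in\Theta\times Z\mid z\text{ is feasible for (BL) with data }\theta\}.$$

Let $T_w\mathcal M$ be its tangent cone at $w$, that is, the set of limits of $(w_\nu-w)/t_\nu$ with $w_\nu\in\mathcal M$ and $t_\nu\downarrow0$. The next lemma is a parametric form of generic strict complementarity for semialgebraic problems (cf. [9]).

**Lemma 4** *Let $\mathcal D\subset\mathcal M$ be semialgebraic. Suppose that every problem in a nonempty open subset of $\mathcal P_d$ has a local solution $z$ with $(\theta,z)\in\mathcal D$. Then there is a nonempty smooth semialgebraic manifold $\Sigma\subset\mathcal D$ such that for each $w\in\Sigma$ some linear form $\ell$ satisfies*

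$$\ell=0\ \text{ on }T_w\Sigma,\qquad \ell>0\ \text{ on }T_w\mathcal M\setminus T_w\Sigma.\tag{9}$$

*In particular, if $v$ and $-v$ both lie in $T_w\mathcal M$, then $v\in T_w\Sigma$.*

PROOF. Fix an objective $F$ occurring in the open set, and consider the objectives $F(z)+c^Tz$. On some open ball of pairs $(\theta,c)$ we can select smoothly a local solution $z(\theta,c)$ with $(\theta,z(\theta,c))\in\mathcal D$, and a positive radius within which it is optimal. We may assume that $\pi(\theta,c)=(\theta,z(\theta,c))$ has constant rank. After shrinking the ball, $\pi$ is a submersion onto a manifold $\Sigma$.

Fix $w=(\bar\theta,\bar z)\in\Sigma$. The fiber $\Gamma=\{c\mid\pi(\bar\theta,c)=w\}$ is a manifold whose dimension is the codimension of $\Sigma$ in $\Theta\times\mathbb R^{n+m}$. For $c\in\Gamma$, the smooth function

$$(\theta,z)\mapsto F(z)+c^Tz-F(z(\theta,c))-c^Tz(\theta,c)$$

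vanishes at $w$ and is nonnegative on $\mathcal M$ near $w$. Its derivative $\ell_c$ at $w$ is therefore nonnegative on $T_w\mathcal M$, and so it vanishes on $T_w\Sigma$.

The $z$-part of $\ell_c$ is $DF(\bar z)+c^T$. Hence $c\mapsto\ell_c$ is an immersion of $\Gamma$ into the annihilator of $T_w\Sigma$. The dimensions agree, so its image is open. If $\ell_c(v)=0$ for some $v\in T_w\mathcal M\setminus T_w\Sigma$, a nearby element of the image would be negative at $v$. This is impossible, so every $\ell_c$ satisfies (9). □

The conclusion remains true when $\Sigma$ is replaced by a nonempty open semialgebraic subset. We will shrink $\Sigma$ in this way without further comment.

To apply Lemma 4 we need tangent vectors of $\mathcal M$. Let $\mathcal M'$ be the set of $w=(\theta,\bar x,\bar y)\in\mathcal M$ such that $(\bar x,\bar y)\in\operatorname{int}Z$ and $\sigma$ has at most $n+1$ zeros. For $w\in\mathcal M'$, let $y_j$ run through the zeros other than $\bar y$ and put

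$$\chi(y)=\prod_j\frac{\|y-y_j\|^2}{\|\bar y-y_j\|^2}.$$

Then $\chi(\bar y)=1$ and $\deg\chi\le2n$. We define two kinds of directions in $\Theta\times\mathbb R^{n+m}$.

- For $\zeta\in\mathbb R^m$, the direction $e(\zeta)$ changes $y$ by $\zeta$ and $G$ by the constant $-D_yG(\bar z)\zeta$.
- Let $\delta=(\delta_0,\dots,\delta_q)$ consist of polynomials in $y$ of degree at most two which vanish at $\bar y$. The direction $[\delta]$ adds $\chi\delta_i$ to $h_i$ for each $i$. A single polynomial $\delta$ stands for $(\delta,\dots,\delta)$.

**Lemma 5** *Let $w\in\mathcal M'$, and let $U\subset\mathbb B^m$ be a closed ball around $\bar y$ containing no other zero of $\sigma$. For $\delta$ as above and $\varepsilon>0$, let $y_\varepsilon$ minimize $\sigma_\varepsilon=\max_i(h_i+\varepsilon\chi\delta_i)$ on $U$. Then $y_\varepsilon\to\bar y$ as $\varepsilon\downarrow0$, and there are $w_\varepsilon\in\mathcal M$ with*

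$$w_\varepsilon-w=e(y_\varepsilon-\bar y)+\varepsilon[\delta]+o(\varepsilon+\|y_\varepsilon-\bar y\|).$$

PROOF. We have $y_\varepsilon\to\bar y$ because $\bar y$ is the unique minimizer of $\sigma$ on $U$. The value $\mu_\varepsilon=\sigma_\varepsilon(y_\varepsilon)$ satisfies

$$0\ge\mu_\varepsilon\ge-\varepsilon\chi(y_\varepsilon)\max_i|\delta_i(y_\varepsilon)|,$$

so $\mu_\varepsilon=o(\varepsilon)$.

On $\mathbb B^m$ we have $\sigma_\varepsilon\ge\sigma-c\varepsilon\chi$ with a constant $c$. For each $\kappa>0$, the function $\sigma$ is bounded away from zero on $\{\chi\ge\kappa\}\setminus U$. Hence $\sigma_\varepsilon\ge-o(\varepsilon)$ uniformly on $\mathbb B^m\setminus U$. We can therefore choose $0<\gamma_\varepsilon=o(\varepsilon)$ such that the maximum of the functions

$$h_i+\varepsilon\chi\delta_i-\mu_\varepsilon+\gamma_\varepsilon\|y-y_\varepsilon\|^2$$

vanishes at $y_\varepsilon$ and is positive elsewhere in $\mathbb B^m$. By Lemma 1(a), $y_\varepsilon$ solves the modified lower level problem at $\bar x$. Adding the constant $G(\bar x,\bar y)-G(\bar x,y_\varepsilon)$ to $G$ gives $w_\varepsilon$. □

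PROOF OF THEOREM 2(a). Let $\mathcal D$ consist of the points of $\mathcal M'$ at which (1) fails. By Lemmas 3 and 4, it suffices to show that no manifold $\Sigma\subset\mathcal D$ satisfies (9). Suppose that one does. We first shrink it so that

$$X(w):=[\,\|y-\bar y\|^2\,]\notin T_w\Sigma,\qquad e(\zeta)\notin T_w\Sigma\quad\text{for }\zeta\ne0.\tag{10}$$

For the first property, we may assume that $\chi=\chi_w$ depends smoothly on $w\in\Sigma$. If $X$ were tangent to $\Sigma$ everywhere, then $-X$ would have an integral curve $w(t)$ in $\Sigma$. The point $\bar z$ is constant along it. Lemma 1(a) at $w(t)$, for a small $t>0$, shows that the function $\sigma$ of $w(0)$ satisfies

$$\sigma(y)\ge\|y-\bar y\|^2\int_0^t\chi_{w(s)}(y)\,ds .$$

This gives (1) at $w(0)$, a contradiction. So $X$ is not tangent to $\Sigma$ on some nonempty open subset.

For the second property, we may assume that the projection $w\mapsto(f,g,x)$ has constant rank on $\Sigma$. On each fiber, $y$ is one of the finitely many solutions of $Q(x)$, so it is locally constant. A vector $e(\zeta)\in T_w\Sigma$ is tangent to a fiber, and hence $\zeta=0$.

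Now fix $w\in\Sigma$ and $\ell$ as in (9), and put $\tau(\zeta)=\ell(e(\zeta))$. If a nonnegative function vanishing at $\bar y$ is added to all $h_i$, then $\bar y$ stays optimal. So $X(w)\in T_w\mathcal M$, and $\ell(X(w))>0$ by (9) and (10). Thus, for small $\vartheta>0$, the polynomial

$$\delta(y)=\vartheta\,\tau(y-\bar y)-\|y-\bar y\|^2$$

satisfies $\ell([\delta])<0$.

Apply Lemma 5 to this $\delta$. From $\sigma(y_\varepsilon)+\varepsilon\chi(y_\varepsilon)\delta(y_\varepsilon)\le0$ we get $\delta(y_\varepsilon)\le0$, that is,

$$\vartheta\,\tau(y_\varepsilon-\bar y)\le\|y_\varepsilon-\bar y\|^2 .$$

Divide $w_\varepsilon-w$ by $\varepsilon+\|y_\varepsilon-\bar y\|$ and pass to a subsequence. We obtain

$$v=e(\zeta)+s[\delta]\in T_w\mathcal M,\qquad s\ge0,\quad s+\|\zeta\|=1,\quad\tau(\zeta)\le0 .$$

Since $0\le\ell(v)=\tau(\zeta)+s\,\ell([\delta])$, we must have $s=0$ and $\ell(v)=0$. By (9), $e(\zeta)\in T_w\Sigma$ with $\|\zeta\|=1$. This contradicts (10). □

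PROOF OF THEOREM 2(b), (c). In the convex case all $H_\lambda$ are positive semidefinite. By (SOC$_w$), the sum of a finite set of generators of $\Lambda$ then satisfies (SOC).

Let $\mathcal D$ consist of the points of $\mathcal M'$ which satisfy (SOC$_w$) but violate one of the remaining assertions. Again suppose that $\Sigma\subset\mathcal D$ satisfies (9). We may assume that $I_0$ and the ranks of all subfamilies of $Dh_i(\bar y)$, $i\in I_0$, are constant on $\Sigma$. Fix $w\in\Sigma$.

*Step 1: Admissible tilts.* For a family $b=(b_i)_{i\in I_0}$ of linear forms on $\mathbb R^m$, put $\delta_i(y)=b_i(y-\bar y)$ for $i\in I_0$ and $\delta_i=0$ otherwise. For $\mu\in\mathbb R^{I_0}$ write $b_\mu=\sum_i\mu_ib_i$. Call $b$ *admissible* if $\sigma_\varepsilon\ge0$ on a fixed neighborhood of $\bar y$ for all small $\varepsilon$ of either sign.

If $b$ is admissible, Lemma 5 applies to $\delta$ and to $-\delta$ with $y_\varepsilon=\bar y$. So $\pm[\delta]\in T_w\mathcal M$, and hence $[\delta]\in T_w\Sigma$. Take a curve in $\Sigma$ with velocity $[\delta]$ at $w$. Along it, the gradient $Dh_i(\bar y)$ has derivative $b_i$ at $w$. Since the ranks are constant, a linear relation within any subfamily of the gradients extends smoothly along the curve. Differentiating it, we find that for admissible $b$

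$$\sum_i\mu_iDh_i(\bar y)=0\quad\Longrightarrow\quad b_\mu\in\operatorname{span}\{Dh_i(\bar y)\mid\mu_i\ne0\}.\tag{11}$$

If $b$ is not admissible, there are $\varepsilon_\nu\to0$ and $0\ne\zeta_\nu\to0$ with $\sigma_{\varepsilon_\nu}(\bar y+\zeta_\nu)<0$. We may assume that $\zeta_\nu/\|\zeta_\nu\|\to\xi$. Then $\xi\in\mathcal C\setminus\{0\}$, and for every $\lambda\in\Lambda$

$$H_\lambda(\zeta_\nu)+\varepsilon_\nu\chi(\bar y+\zeta_\nu)\,b_\lambda(\zeta_\nu)\le o(\|\zeta_\nu\|^2).\tag{12}$$

In particular, $b_\lambda=0$ implies $H_\lambda(\xi)\le0$. In each case below we construct an admissible $b$ which violates (11).

*Step 2: Assertion (c).* Let $\lambda$ satisfy (SOC). By (12), every $b$ with $b_\lambda=0$ is admissible.

Suppose that $0\ne\xi\in\mathcal C$ and that $\mu\in\Lambda$ is linearly independent of $\lambda$. All gradients with $\mu_i>0$ vanish on $\xi$. A family $b$ with $b_\lambda=0$ and $b_\mu(\xi)\ne0$ then violates (11).

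Next suppose that (MFCQ) holds and that $\mu\ne0$ is a linear relation among at most $m$ constraint gradients. These span a proper subspace. Choose the $b_i$, $i\ge1$, such that $b_\mu$ lies outside it. Since $\mu_0=0<\lambda_0$, we can then choose $b_0$ such that $b_\lambda=0$. Again (11) is violated.

*Step 3: Reduction of (b) to a plane.* Suppose that (SOC) fails. Let $I_+$ be the set of indices with $\lambda_i>0$ for some $\lambda\in\Lambda$, and put

$$W=\{\xi\mid Dh_i(\bar y)\xi=0,\ i\in I_+\}\supset\mathcal C .$$

If $\dim W\le1$ or $\Lambda$ is a ray, then (SOC$_w$) implies (SOC). So neither is the case.

If $m\le2$, it follows that $W=\mathbb R^2$. Then $\Lambda$ is generated by the unit vectors $e_i$, $i\in I_+$.

Let $m=3$ and let (MFCQ) hold. Then $0\in I_+$, and $Dh_0(\bar y)\ne0$ because $\Lambda$ is not a ray. So $\dim W=2$, and the gradients $Dh_i(\bar y)$, $i\in I_+\setminus\{0\}$, are multiples of $Dh_0(\bar y)$. By (MFCQ) the factors are nonzero and of one sign, which must be negative. Thus $\Lambda$ is generated by vectors $e_0+\gamma_ie_i$ with $\gamma_i>0$, $i\in I_+\setminus\{0\}$.

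In both cases $\dim W=2$ and $\Lambda$ has linearly independent generators $\lambda^j$. So the forms $b_{\lambda^j}$ can be prescribed arbitrarily. By (11), they all vanish on $W$ if $b$ is admissible. Let $H_j$ be the restriction of $H_{\lambda^j}$ to $W$.

*Step 4: A chain of arcs.* Let $\mathbb T$ be the circle of lines through $0$ in $W$. The sets $U_j=\{H_j>0\}\subset\mathbb T$ are open and connected. By (SOC$_w$), they cover the compact connected set $A$ of lines which meet $\mathcal C\setminus\{0\}$. If they cover $\mathbb T$, put $A'=\mathbb T$. Otherwise they are intervals in the complement of a point. In that case let $A'$ be a covered compact interval which contains $A$ in its interior.

Take a minimal subcover $U_1,\dots,U_l$ of $A'$. Since (SOC) fails, $l\ge2$. If $A'=\mathbb T$, then even $l\ge3$. To see this, recall Yuan's lemma [16], used in a similar way in [3]: if the maximum of two quadratic forms is nonnegative on a vector space, then some convex combination of them is positive semidefinite. If $U_1\cup U_2=\mathbb T$, we apply it to $H_1-\varepsilon\|\cdot\|^2$ and $H_2-\varepsilon\|\cdot\|^2$ for small $\varepsilon>0$ and obtain (SOC).

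By minimality, each $U_j$, $j\le l$, contains a point of $A'$ lying in no other member of the subcover. Number the sets in the order of these points. The arc between two consecutive points is covered by their two sets, so it contains a point of both. Cutting at these common points divides $A'$ into consecutive nondegenerate closed arcs $A_j\subset U_j$.

The set $A_1\cup A_2$ is a proper arc. So there are linear coordinates $s,t$ on $W$ in which $A_1$ and $A_2$ are given by the sectors $0\le t\le s$ and $0\le s\le t$. We extend $s,t$ to linear forms on $\mathbb R^m$.

*Step 5: The tilt.* A form $\alpha u_1^2+\beta u_2^2+2\gamma u_1u_2$ which is positive on $\mathbb R^2_+\setminus\{0\}$ has $\alpha,\beta>0$ and $\gamma>-\sqrt{\alpha\beta}$. It is therefore the sum of a positive definite form and a positive multiple of $u_1u_2$. Applied to our two sectors, this gives

$$H_1=N_1+c_1\,t(s-t),\qquad H_2=N_2+c_2\,s(t-s)$$

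with $N_1,N_2$ positive definite on $W$ and $c_1,c_2>0$. Consequently,

$$c_2|s|H_1+c_1|t|H_2=c_2|s|N_1+c_1|t|N_2>0\quad\text{on }W\cap\{st>0\}.\tag{13}$$

Choose $b$ with $b_{\lambda^1}=c_1t$, $\ b_{\lambda^2}=-c_2s$, and $b_{\lambda^j}=0$ for all other $j$. Suppose that $b$ is not admissible, and take $\zeta_\nu$ and $\xi$ as in (12). Then $H_j(\xi)\le0$ for $j\ge3$. So the line through $\xi$ lies in $A$ but in none of $A_3,\dots,A_l$. It is therefore interior to $A_1\cup A_2$, which means $s(\xi)t(\xi)>0$. Hence $s(\zeta_\nu)t(\zeta_\nu)>0$ for large $\nu$.

Multiply (12) for $\lambda^1$ by $c_2|s(\zeta_\nu)|$, multiply (12) for $\lambda^2$ by $c_1|t(\zeta_\nu)|$, and add. The terms containing $\varepsilon_\nu$ cancel exactly. Dividing by $\|\zeta_\nu\|^3$ and passing to the limit, we contradict (13) at $\xi$.

Thus $b$ is admissible, although $b_{\lambda^1}$ does not vanish on $W$. This violates (11) and completes the proof. □

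**Remark.** The example in [1] has three variables and satisfies (MFCQ) and (SOC$_w$), but not (SOC). So for $m=3$ the singularities in question exist. Theorem 2 says that a generic leader avoids them, however many variables the leader controls.

## 5 The Kuhn-Tucker approach

Let $p=0$. The Kuhn-Tucker approach (cf. [6] and [15, Section 5]) minimizes $F$ over all triples $(x,y,\gamma)$ with

$$D_yf=\sum_i\gamma_iD_yg_i,\qquad g\ge0,\quad\gamma\ge0,\quad\gamma^Tg=0.\tag{14}$$

Mirrlees [13] showed that for a nonconvex lower level this approach can miss the solution. In his example the follower has two global minimizers. We show that the approach can also fail stably when the minimizer is unique and (MFCQ) holds, and that this again requires $m\ge4$.

A *descent curve* at a triple $(\bar x,\bar y,\bar\gamma)$ is a two-sided $C^1$-curve of solutions of (14) through this triple, along which the active constraints $g_i$ remain active and $F$ has negative derivative. If a descent curve exists, the triple is neither a local solution nor a stationary point of the reformulated problem.

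**Theorem 3**

*(a) In case (A) of Theorem 1, the neighborhood of $P^0$ can be chosen such that a descent curve exists at $(\bar x,\bar y,\bar\gamma)$ for every Kuhn-Tucker multiplier $\bar\gamma$.*

*(b) Let $m\le3$ and $p=0$, and let $P$ belong to the generic set of Theorem 2. Let $(\bar x,\bar y)$ be a local solution at which (MFCQ) holds and $\bar y$ is the unique solution of $Q(\bar x)$. Then no multiplier admits a descent curve.*

PROOF. (a) We use the notation of Section 3. By Theorem 1(c), $\bar\gamma_i=0$ for $i>k$. Consider the linear subspace

$$T=\Big\{(g,B)\ \Big|\ g=0,\ \sum_{i=1}^k\bar\gamma_iB_i=0\Big\}.$$

If $z$ is near $\bar z$ and $\Psi(z)\in T$, then $z$ satisfies (14) with $\gamma=\bar\gamma/\sum_{i=1}^k\bar\gamma_i\rho_i(z)$. So it suffices to show that $D(F\circ\Psi^{-1})(0)$ does not vanish on $T$.

This linear form tends to $\Omega$ as $P\to P^0$. Its $B$-part is therefore $-\sum_iB_i\tilde\omega_i$, where $\tilde\omega_1,\tilde\omega_2$ are linearly independent by Lemma 2(c). If it vanished on $T$, we would have $\tilde\omega_i=\bar\gamma_i\omega$ for one vector $\omega$ and all $i$. This is impossible.

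(b) Let $(x(\tau),y(\tau),\gamma(\tau))$ be a $C^1$-curve of solutions of (14) through $(\bar x,\bar y,\bar\gamma)$ which keeps the active constraints active. We claim that $y(\tau)$ solves $Q(x(\tau))$ for small $|\tau|$.

Otherwise there are $\tau_\nu\to0$ and points $y_\nu\in Y(x(\tau_\nu))$ with smaller $f$-value than $y(\tau_\nu)$. By uniqueness, $y_\nu\to\bar y$. A subsequence of the normalized differences $y_\nu-y(\tau_\nu)$ converges to some $\xi\in\mathcal C\setminus\{0\}$. For $x=x(\tau_\nu)$, the function $f-\gamma(\tau_\nu)^Tg$ has zero $y$-gradient at $y(\tau_\nu)$ and a smaller value at $y_\nu$. Hence $H_{(1,\bar\gamma)}(\xi)\le0$. But by Theorem 2(b) and (c), every nonzero multiplier satisfies (SOC). This proves the claim.

So the curve is feasible for (BL) near $\tau=0$, and the derivative of $F$ along it vanishes at the local solution. □

## References

[1] Anitescu M., *Degenerate nonlinear programming with a quadratic growth condition*, SIAM J. Optim. 10, 1116-1135, (2000).

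[2] Arutyunov A.V., *Perturbations of extremal problems with constraints and necessary optimality conditions*, J. Soviet Math. 54, 1342-1400, (1991).

[3] Baccari A., Trad A., *On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints*, SIAM J. Optim. 15, 394-408, (2005).

[4] Ben-Tal A., *Second-order and related extremality conditions in nonlinear programming*, J. Optim. Theory Appl. 31, 143-165, (1980).

[5] Bochnak J., Coste M., Roy M.-F., *Real Algebraic Geometry*, Springer, Berlin, (1998).

[6] Bouza Allende G., Still G., *Solving bilevel programs with the KKT-approach*, Math. Program. 138, 309-332, (2013).

[7] Dempe S., Günzel H., Jongen H.Th., *On reducibility in bilevel problems*, SIAM J. Optim. 20, 718-727, (2009).

[8] Dorsch D., Jongen H.Th., Shikhman V., *On intrinsic complexity of Nash equilibrium problems and bilevel optimization*, J. Optim. Theory Appl. 159, 606-634, (2013).

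[9] Drusvyatskiy D., Ioffe A.D., Lewis A.S., *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. 26, 513-534, (2016).

[10] Günzel H., Jongen H.Th., Stein O., *Generalized semi-infinite programming: on generic local minimizers*, J. Global Optim. 42, 413-421, (2008).

[11] Jiang X., He C., Hong M., Zhang S., *On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem*, arXiv:2605.14409, (2026).

[12] Jongen H.Th., Shikhman V., *Bilevel optimization: on the structure of the feasible set*, Math. Program. 136, 65-89, (2012).

[13] Mirrlees J.A., *The theory of moral hazard and unobservable behaviour: Part I*, Rev. Econom. Stud. 66, 3-21, (1999).

[14] Ralph D., Dempe S., *Directional derivatives of the solution of a parametric nonlinear program*, Math. Program. 70, 159-172, (1995).

[15] Stein O., Still G., *On generalized semi-infinite optimization and bilevel optimization*, European J. Oper. Res. 142, 444-462, (2002).

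[16] Yuan Y., *On a subproblem of trust region algorithms for constrained optimization*, Math. Program. 47, 53-63, (1990).
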